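\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\begin{center}
{\large\bf Machine learning moment closure models for the radiative transfer equation: a short proof of global hyperbolicity}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{.2in}
\centerline{\bf Abstract}
\vspace{.1in}

Huang, Cheng, Christlieb, Roberts and Yong \cite{II} found two explicit inequalities under which a gradient based machine learning (ML) closure for the radiative transfer equation (RTE), with four free coefficients, has a positive definite block diagonal symmetrizer. Their proof solves for the entries of the symmetrizer and tests its minors, and is written out for three free coefficients. We give a short proof for all four. The main idea is that changing only the last coordinate makes the coefficient matrix tridiagonal. The two inequalities then say exactly that the two new subdiagonal entries are positive, and the symmetrizer appears as a sum of squares. We also show that the inequalities are necessary for a symmetrizer of this form, and determine when the characteristic speeds are below the speed of light.

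\section{Introduction}\label{sec:intro}

In this paper we give a new proof of the main theorem of \cite{II}, which guarantees the global hyperbolicity of a family of ML moment closures for the RTE. The proof is self-contained and rests on a single substitution.

A moment method replaces the RTE by equations for finitely many angular moments $m_0,\dots,m_N$. The last equation contains $\partial_x m_{N+1}$, which has to be modeled. The classical $P_N$ closure drops this term, while the closure of \cite{I} expresses it through the gradients of the lower moments, with coefficients produced by a neural network. Unconstrained coefficients can destroy hyperbolicity. Theorem 2.1 of \cite{II} prevents this for closures that use the last four gradients: under two inequalities, the coefficient matrix $A$ has a block diagonal symmetrizer. By a symmetrizer we mean a symmetric positive definite (SPD) matrix $A_0$ for which $A_0A$ is symmetric.

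The proof in \cite[Appendix B]{II} treats the case in which one of the four coefficients vanishes. It solves three linear equations for a symmetric $2\times2$ block and then compares the positivity conditions on the resulting rational functions. The general case is left to the reader, and by this method requires six equations and the minors of a $3\times3$ block. We know of no other proof of the theorem, as later work enforces hyperbolicity in different ways. In \cite{III}, the characteristic polynomial of $A$ is written as a Legendre expansion and its roots are learned; this yields neither the inequalities nor the block form. The two-dimensional construction of Huang \cite{IV} allows two nonzero blocks in the last block row, the analogue of two coefficients here. Kim, Zhang and Lin \cite{KZL} learn an inverse symmetrizer and obtain the closure from it by symmetric completion.

Our approach is to simplify $A$ before looking for $A_0$. Subtracting multiples of the two preceding coordinates from the last one removes both entries of $A$ outside the tridiagonal band. A tridiagonal matrix with positive off-diagonal entries has a diagonal symmetrizer, which we transform back. No linear system is solved, no determinant or eigenvalue is computed, and no cases are distinguished. The argument also explains the inequalities of \cite{II}: each is the positivity of one matrix entry.

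The ingredients are classical. The diagonal symmetrizer of a tridiagonal matrix is already the starting point of \cite{II}. The reduction of a Hessenberg matrix to tridiagonal form by eliminations can be found in Strachey and Francis \cite{SF} and Wilkinson \cite{W}. The closest idea comes from the theory of positive quadrature, where Peherstorfer \cite{P} and Xu \cite{X} describe a linear combination of orthogonal polynomials through a modified three-term recurrence, or equivalently a modified Jacobi matrix. Jacobi matrices also underlie the hyperbolic closure of Fox and Laurent \cite{FL}. What we add is the observation that one explicit change of coordinate gives the exact inequalities and the exact block form of \cite{II}. None of the cited results is needed in the proof.

Section \ref{sec:closure} recalls the model, proves the theorem, and states two supplementary facts. Section \ref{sec:conclusion} concludes. The supplementary facts, on which the theorem does not depend, are proved in Appendix \ref{sec:appendix}.

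\section{ML moment closure for the radiative transfer equation}\label{sec:closure}

In this section, we set up the closure system and prove that it is symmetrizable hyperbolic. We then discuss the sharpness of the constraints and the characteristic speeds.

\subsection{Hyperbolicity of the closure model}

In slab geometry, the specific intensity $f(x,v,t)$ satisfies
\begin{equation}
\partial_t f+v\partial_x f=\sigma_s\Big(\frac12\int_{-1}^1 f\,dv-f\Big)-\sigma_a f,\qquad -1\le v\le1,
\end{equation}
with scattering and absorption coefficients $\sigma_s,\sigma_a\ge0$. Let $m_j=\frac12\int_{-1}^1 fP_j\,dv$ be its Legendre moments, fix $N\ge3$, and put $m=(m_0,\dots,m_N)^T$. The closure studied in \cite{II} is
\[
\partial_x m_{N+1}=\sum_{j=N-3}^N\cN_j(m)\,\partial_x m_j .
\]
It leads to the system $\partial_t m+A\,\partial_x m=-\diag(\sigma_a,(\sigma_s+\sigma_a)I_N)\,m$. With rows and columns numbered from $0$ to $N$, the entries of $A$ are
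\begin{equation}\label{eq:A}
\begin{gathered}
A_{j,j-1}=\frac{j}{2j+1}\quad(1\le j<N),\qquad A_{j,j+1}=\frac{j+1}{2j+1}\quad(0\le j<N),\\
A_{N,j}=a_j:=\frac{N+1}{2N+1}\,\cN_j+\frac{N}{2N+1}\,\delta_{j,N-1}\quad(N-3\le j\le N),
\end{gathered}
\end{equation}
and all other entries vanish. We abbreviate
\[
(a,b,c,d)=(a_{N-3},a_{N-2},a_{N-1},a_N),\qquad
(p,q,r,s)=\Big(\frac{N-2}{2N-3},\frac{N-1}{2N-3},\frac{N-1}{2N-1},\frac{N}{2N-1}\Big),
\]
so that $p,q,r,s>0$ and the lower right corner of $A$ is
\begin{equation}\label{eq:corner}
\begin{pmatrix}p&0&q&0\\0&r&0&s\\a&b&c&d\end{pmatrix}.
\end{equation}
Only $a$ and $b$ keep $A$ from being tridiagonal. Removing them will prove the following theorem.

\begin{thm}[{\cite[Theorem 2.1]{II}}]\label{thm:main}
Let $N\ge3$, let $A$ be given by \eqref{eq:A}, and put $\Delta=aN(2N-3)+(N-1)(N-2)$. Suppose that
\begin{equation}\label{eq:con}
a>-\frac{(N-1)(N-2)}{N(2N-3)},\qquad c>\frac{g(a,b,d)}{(N-2)\Delta^2},
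\end{equation}
where
\begin{align*}
g(a,b,d)={}&a^3(N-1)N^2(3-2N)^2+2a^2(N-1)^2N(2N-3)(N-2)+a(N-1)^3(N-2)^2\\
&+\big[b(2N-1)(N-2)^3+ad(N-2)^2(4N^2-8N+3)\big]\big(Nb-(N-1)d\big).
\end{align*}
Then $A$ has a symmetrizer $A_0=\diag(D,B)$, where $D=\diag(1,3,\dots,2N-5)$ and $B\in\mathbb{R}^{3\times3}$ is SPD. Moreover, \eqref{eq:con} is equivalent to
\begin{equation}\label{eq:conN}
\begin{aligned}
\cN_{N-3}&>-\frac{(N-2)(N-1)(2N+1)}{N(2N-3)(N+1)},\\
\cN_{N-1}&>-\frac{N}{N+1}+\frac{h(\cN_{N-3},\cN_{N-2},\cN_N)}{(N-2)\big[\cN_{N-3}(N+1)(2N-3)N+(N-2)(N-1)(2N+1)\big]^2},
\end{aligned}
\end{equation}
where
\begin{align*}
h(\xi,\eta,\zeta)={}&\xi^3(N-1)N^2(-2N^2+N+3)^2+2\xi^2(N-1)^2N(N+1)(2N-3)(2N+1)(N-2)\\
&+\xi(N-1)^3(N-2)^2(2N+1)^2+\big[\eta(N+1)(2N-1)(2N+1)(N-2)^3\\
&\qquad+\xi\zeta(N+1)^2(N-2)^2(4N^2-8N+3)\big]\big(N\eta-(N-1)\zeta\big).
\end{align*}
\end{thm}

\begin{proof}
Define $\alpha,\rho$ and, when $\rho>0$, also $\beta,\gamma$ by
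\begin{equation}\label{eq:par}
\alpha=\frac ap,\qquad \rho=r+s\alpha,\qquad \beta=\frac{b+d\alpha}{\rho},\qquad \gamma=c-q\alpha-\beta(s\beta-d).
\end{equation}
We construct $A_0$ assuming $\rho>0$ and $\gamma>0$, and then check that these are the stated constraints.

\medskip\noindent\emph{The symmetrizer.}
Let $L$ be the invertible matrix that replaces the last coordinate of $u\in\mathbb{R}^{N+1}$ by
\[
w=u_N-\alpha u_{N-2}-\beta u_{N-1}
\]
and keeps the others. Substituting $u_N=w+\alpha u_{N-2}+\beta u_{N-1}$ in the rows \eqref{eq:corner} gives
\begin{align*}
(Au)_{N-2}&=p\,u_{N-3}+q\,u_{N-1},\\
(Au)_{N-1}&=\rho\,u_{N-2}+s\beta\,u_{N-1}+s\,w,\\
(Au)_{N}&=\alpha p\,u_{N-3}+\beta\rho\,u_{N-2}+(c+d\beta)\,u_{N-1}+d\,w.
\end{align*}
The last coordinate of $LAu$ is the third line minus $\alpha$ times the first and $\beta$ times the second, which is $\gamma u_{N-1}+(d-s\beta)w$. Hence $J=LAL^{-1}$ is tridiagonal: it is $A$ with the corner \eqref{eq:corner} replaced by
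\begin{equation}\label{eq:J}
\begin{pmatrix}p&0&q&0\\0&\rho&s\beta&s\\0&0&\gamma&d-s\beta\end{pmatrix}.
\end{equation}
Take the positive diagonal matrix
\[
\Lambda=\diag(1,3,\dots,2N-3,\lambda,\mu),\qquad \lambda=\frac{N-1}{\rho},\qquad\mu=\frac{s\lambda}{\gamma}.
\]
The entries $(j,j+1)$ and $(j+1,j)$ of $\Lambda J$ both equal $j+1$ for $j\le N-2$, and both equal $s\lambda$ for $j=N-1$. Thus $\Lambda J$ is symmetric. Consequently $A_0=L^T\Lambda L$ is SPD and $A_0A=L^T(\Lambda J)L$ is symmetric. Since $L$ differs from the identity only in its last $3\times3$ diagonal block, $A_0=\diag(D,B)$ with $B$ SPD.

\medskip\noindent\emph{The constraints.}
Inserting the values of $p,r,s$ gives $\rho=\Delta/((2N-1)(N-2))$, so $\rho>0$ is the first inequality in \eqref{eq:con}. When it holds,
\begin{gather*}
q\alpha=\frac{(N-1)a}{N-2},\qquad \beta=\frac{(2N-1)\big((N-2)b+(2N-3)ad\big)}{\Delta},\\
s\beta-d=\frac{sb-rd}{\rho}=\frac{(N-2)\big(Nb-(N-1)d\big)}{\Delta}.
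\end{gather*}
Therefore $(N-2)\Delta^2(c-\gamma)$ equals
\[
(N-1)a\Delta^2+(2N-1)(N-2)^2\big((N-2)b+(2N-3)ad\big)\big(Nb-(N-1)d\big).
\]
These two summands are the two lines in the definition of $g$. So $\gamma>0$ is the second inequality in \eqref{eq:con}.

Finally, \eqref{eq:conN} is \eqref{eq:con} divided by $\kappa=\frac{N+1}{2N+1}$. Indeed, $(a,b,d)=\kappa(\cN_{N-3},\cN_{N-2},\cN_N)$ and $c=\kappa(\cN_{N-1}+\frac N{N+1})$, and the square bracket in \eqref{eq:conN} is $(2N+1)\Delta$. Also $h(\xi,\eta,\zeta)=(2N+1)^2\kappa^{-1}g(\kappa\xi,\kappa\eta,\kappa\zeta)$, because $h$ arises from $g$ by multiplying each term of degree $k$ by $(N+1)^{k-1}(2N+1)^{3-k}$.
\end{proof}

Writing out $L^T\Lambda L$ gives the symmetrizer in closed form.

\begin{cor}\label{cor:form}
Under \eqref{eq:con}, a symmetrizer of the form $\diag(D,B)$ is given by
\begin{equation}\label{eq:squares}
u^TA_0u=\sum_{j=0}^{N-2}(2j+1)u_j^2+\frac{N-1}{\rho}\,u_{N-1}^2+\frac{(N-1)s}{\rho\gamma}\,\big(u_N-\alpha u_{N-2}-\beta u_{N-1}\big)^2 .
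\end{equation}
In particular, it depends smoothly on the closure coefficients.
\end{cor}

The construction is made at each state $m$ separately, so no derivative of $L$ enters. If the constraints hold at every state, the closure system is globally symmetrizable hyperbolic.

\begin{rem}
In \cite{II}, \eqref{eq:con} is strict but \eqref{eq:conN} is printed with $\ge$. The latter must be read as strict. For example, let $N=3$ and $a=b=c=d=0$, which satisfies the non-strict version. Then $A$ has rank $3$ and characteristic polynomial $z^2(z^2-\frac35)$. It is not diagonalizable and so has no symmetrizer.
\end{rem}

\subsection{Sharpness and characteristic speeds}

The computations in \cite{II} exhibit characteristic speeds above the physical bound $1$, and the control of these speeds is left open there. For other parametrizations of the closure, speed bounds are enforced in \cite{III,KZL}. In the present setting, the quantities \eqref{eq:par} give an exact criterion, as well as a converse of Theorem \ref{thm:main}.

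\begin{prop}\label{prop:extra}
Let $N\ge3$ and let $A$ be given by \eqref{eq:A}.
\begin{enumerate}
\item[(i)] If $A$ has a symmetrizer $\diag(D,B)$ with $D=\diag(1,3,\dots,2N-5)$, then \eqref{eq:con} holds and this symmetrizer is the one in \eqref{eq:squares}.
\item[(ii)] Under \eqref{eq:con}, all eigenvalues of $A$ lie in $(-1,1)$ if and only if, for both $\epsilon=1$ and $\epsilon=-1$,
\begin{equation}\label{eq:speed}
1-\rho+\epsilon s\beta>0,\qquad (1-\rho+\epsilon s\beta)\big(1+\epsilon(d-s\beta)\big)>s\gamma .
\end{equation}
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix \ref{sec:appendix}.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

We have proved the hyperbolicity theorem of \cite{II}, for every $N\ge3$ and all four coefficients, by changing one coordinate. Its constraints are the positivity of the entries $\rho$ and $\gamma$ in \eqref{eq:J}, and its symmetrizer is the sum of squares \eqref{eq:squares}.

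The proof also suggests a way to implement the closure. A network may output $\rho>0$, $\gamma>0$ and arbitrary $\beta,d$. Reversing \eqref{eq:par} then gives every closure that satisfies \eqref{eq:con}:
\[
\alpha=(\rho-r)/s,\qquad a=p\alpha,\qquad b=\beta\rho-d\alpha,\qquad c=\gamma+q\alpha+\beta(s\beta-d).
\]
These formulas are polynomial in the outputs. We have not tested how this choice, or the additional constraint \eqref{eq:speed}, affects the accuracy of a trained model.

\begin{appendices}

\section{Proof of Proposition \ref{prop:extra}}\label{sec:appendix}

Part (i) uses the inverse of the symmetrizer and part (ii) uses Schur complements. Both devices also appear in \cite{KZL}.

\begin{proof}
(i) Comparing row and column $N-3$ of $A_0A$ gives $B(p,0,a)^T=(N-2,0,0)^T$. Hence the SPD matrix $W=(2N-3)B^{-1}$ and the last $3\times3$ diagonal block $C$ of $A$ have the form
\[
W=\begin{pmatrix}1&0&\alpha\\0&\xi&\eta\\\alpha&\eta&\zeta\end{pmatrix},\qquad
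C=\begin{pmatrix}0&q&0\\r&0&s\\b&c&d\end{pmatrix}.
\]
Since $BC$ is symmetric, so is $CW$. This means
\[
q\xi=\rho,\qquad q\eta=b+d\alpha,\qquad r\alpha+s\zeta=c\xi+d\eta .
\]
These equations determine $W$, so $B$ is unique. From $\xi>0$ we get $\rho>0$, and then $\eta=\beta\xi$. It follows that
\[
0<s\det W=\xi\,(s\zeta-s\alpha^2-s\beta^2\xi)=\xi\,\big((c+d\beta-s\beta^2)\xi-\alpha\rho\big)=\gamma\xi^2 .
\]
Thus $\gamma>0$, and \eqref{eq:con} holds. By uniqueness, the symmetrizer is that of Corollary \ref{cor:form}.

(ii) The matrix $A$ is similar to the symmetric matrix $S=\Lambda^{1/2}J\Lambda^{-1/2}$. Its eigenvalues lie in $(-1,1)$ exactly when $I+\epsilon S$ is SPD for both signs. The matrices $I+\epsilon S$ and $I+\epsilon J$ have the same leading principal minors, so this holds exactly when the successive elimination pivots
\[
\pi_0=1,\qquad \pi_j=1+\epsilon J_{jj}-\frac{J_{j,j-1}J_{j-1,j}}{\pi_{j-1}}\quad(1\le j\le N)
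\]
are all positive. By induction, $\pi_j=\frac{j+1}{2j+1}=J_{j,j+1}$ for $j\le N-2$. Then \eqref{eq:J} gives
\[
\pi_{N-1}=1-\rho+\epsilon s\beta,\qquad \pi_N=1+\epsilon(d-s\beta)-\frac{s\gamma}{\pi_{N-1}},
\]
and the positivity of these two numbers is \eqref{eq:speed}.
\end{proof}

\end{appendices}

\end{document}
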